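# On the Wilks phenomenon in Gaussian graphical models of degree $o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood inference in a Gaussian graphical model has to eliminate many nuisance parameters. Zhu, Shen and Pan proved that their constrained likelihood ratio has a chi-square or normal limit when the nuisance and hypothesized parameters together number $o(\sqrt n/\log p)$. The diagonal is included in this count, so their theorem requires $p=o(\sqrt n)$. In this paper, we obtain the same limits while restricting only the number of parameters per node. We write the likelihood ratio in its gradient form and replace the two maximum likelihood fits by unbiased estimates based on the same sufficient statistics. The resulting statistic exhibits the Wilks phenomenon whenever $p=o(n)$. For well-conditioned precision matrices, it does so whenever the maximal degree and $\log p$ are $o(n)$, however many parameters are tested. The nonzero nuisance entries need only be of order $\sqrt{\log p/n}$. The conditional likelihood ratio has the same limits if not too many parameters are tested. The theorem of Zhu, Shen and Pan is recovered as a special case. Examples show that the uncorrected ratio can diverge in the new range, and that $o(n)$ cannot be relaxed for the proposed statistic.

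Key words: Conditional likelihood, Generalized Wilks phenomenon, Gradient statistic, High-dimensionality, Similar tests, Unbiased estimation.

## 1 Introduction

Many questions about a network concern a group of edges, such as all the connections between two regions. In a Gaussian graphical model, the question is whether the precision matrix vanishes on a set $B$ of entries. The other nonzero entries are nuisance parameters, and their support $A^0$ is unknown. A large network has far more of them than there are observations, even if each node has few neighbors. This paper studies whether the chi-square calibration of likelihood tests survives in that situation.

Our starting point is Theorem 1 of Zhu, Shen and Pan [25]. It states that an $L_0$-constrained likelihood ratio is asymptotically chi-square for fixed $|B|$, and asymptotically normal after standardization when $|B|\to\infty$. Besides a separation condition, it assumes $\kappa_0(|A^0|+|B|)\log p/\sqrt n\to0$, where $\kappa_0$ is the condition number of the precision matrix. Since $|A^0|\ge p$, even a chain on $\sqrt n$ nodes is excluded.

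Restrictions on the total dimension are usual in likelihood theory [16, 8, 3], also after higher-order correction [19]. For decomposable graphs, exact likelihood ratio distributions [11] and exact directional tests [6] are available. For a known general graph, [13] gives Monte Carlo tests of exact level, with a power theory for clique-star null graphs, and [12, 24] give tests of maximum type. The entrywise methods of [17, 9] allow $p\gg n$ and need no separation. They require degrees $o(\sqrt n/\log p)$, and their variance is that of the saturated model.

In this article, we eliminate the nuisance parameters by conditioning on their sufficient statistic. Our main statistic $G_n(B)$ is the gradient statistic of Terrell [20], with minimum variance unbiased estimates in place of maximum likelihood estimates. We show that it is close to the squared norm of the efficient score at the true parameter. In mean square, the error is at most a constant times $|B|(d+\log p)/n$, where $d$ is the largest number of parameters at a node. Both limits of [25] follow without a separate restriction on $|A^0|$ or $|B|$. The same estimates give a Wilks theorem for the conditional likelihood ratio [1] with $p\gg n$. We know of no earlier Wilks theorem for general nested graphs of degree $o(n)$.

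The proof does not expand the maximum likelihood estimate. By completeness, we may analyze any unbiased estimate, even one that depends on the true parameter. We build one from the nodewise inverse [23] and the residual matrix used in [12], combined in the manner of the debiased estimate of [9].

The article proceeds as follows. Section 2 defines the statistics and gives their null distributions. Section 3 treats local power, and Section 4 comments on computation. Section 5 contains the proofs.

## 2 Conditional likelihood statistics

Let the rows of the $n\times p$ matrix $X$ be iid $N(0,\Sigma^0)$. Put $\Omega^0=(\Sigma^0)^{-1}$, $S=X^\top X/n$ and $L_n(\Omega)=\frac n2\{\log\det\Omega-\operatorname{tr}(\Omega S)\}$. An index set $A$ is a set of pairs $(i,j)$ with $i\le j$, also viewed as a graph, and $\mathcal V_A$ is the space of symmetric matrices supported on it. Given a nonempty set $B$ of off-diagonal pairs, we test $H_0:\Omega^0_B=0$. The nuisance support is $A^0=\{(i,j)\notin B:\omega^0_{ij}\ne0\}$. All of $p$, $B$ and $\Omega^0$ may depend on $n$.

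First fix a set $A$ that contains the diagonal and is disjoint from $B$. The likelihood ratio is
$$\Lambda_n(B)=2\Big\{\sup_{0\prec\Omega\in\mathcal V_{A\cup B}}L_n(\Omega)-\sup_{0\prec\Omega\in\mathcal V_A}L_n(\Omega)\Big\}.\tag{1}$$
The entries $S_A$ and $S_{A\cup B}$ are complete sufficient statistics in the null and full models. The likelihood conditional on $S_A$ involves only $\Omega_B$, and gives the conditional likelihood ratio
$$\Lambda^c_n(B)=2\sup_{\Delta\in\mathcal V_B}\Big\{-\tfrac n2\operatorname{tr}(\Delta S)-\log\mathbb E_{H_0}\big(e^{-n\operatorname{tr}(\Delta S)/2}\mid S_A\big)\Big\}.\tag{2}$$

Next, let $N_j$ consist of $j$ and its neighbors in $A\cup B$, and suppose $|N_j|\le n-2$. Define the nodewise inverse $\Phi$ and its rescaled version $\check\Omega$ by
$$\Phi_{N_j,j}=(S_{N_j,N_j})^{-1}e_j,\quad\Phi_{N_j^c,j}=0,\quad\check\Omega=\Phi(I-\Upsilon),\quad\Upsilon=\operatorname{diag}\Big(\frac{|N_j|+1}{n}\Big).\tag{3}$$
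By the formula for the mean of an inverse Wishart matrix, $\check\Omega$ is unbiased in the full model. Hence $\widetilde\Omega^{(1)}=\mathbb E(\check\Omega\mid S_{A\cup B})$ is the unique unbiased estimate of $\Omega$ based on $S_{A\cup B}$. Likewise, $\widetilde\Sigma^{(0)}=\mathbb E_{H_0}(S\mid S_A)$ is the unique unbiased estimate of $\Sigma$ based on $S_A$ in the null model. Neither depends on unknown parameters. Our main statistic is
$$G_n(B)=\frac n2\operatorname{tr}\big\{\widetilde\Omega^{(1)}(\widetilde\Sigma^{(0)}-S)\big\}=n\sum_{(i,j)\in B}\widetilde\omega^{(1)}_{ij}\big(\widetilde\sigma^{(0)}_{ij}-s_{ij}\big).\tag{4}$$
It is the conditional score at $H_0$ multiplied by the estimate of $\Omega_B$.

The three statistics are evaluated at an estimate $A=\widehat A$, treated as a fixed set in the formulas. As in [25], we regularize only the nuisance parameters. Let $B_j$ be the set of neighbors of $j$ in $B$, and let $\mathrm{RSS}_j(J)$ be the residual sum of squares of column $j$ on the columns in $J$. Choose $\ell=\ell_n\ge\max(1,\log p)$ with $\ell\to\infty$, and put $K=\lfloor n/(900\ell)\rfloor$. Let $\widehat J_j$ minimize
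$$n\log\mathrm{RSS}_j(J\cup B_j)+25\,\ell\,|J|\quad\text{subject to }|J|\le K,\ \ J\cap(B_j\cup\{j\})=\emptyset .\tag{5}$$
This criterion is of extended BIC type [4]. The set $\widehat A$ consists of the diagonal and the pairs with $i\in\widehat J_j$ and $j\in\widehat J_i$.

### 2.1 Asymptotic distribution of $G_n(B)$ and $\Lambda_n^c(B)$

Let $\lambda_{\max}$ and $\kappa_0$ be the largest eigenvalue and the condition number of $\Omega^0$. Let $\gamma_{\min}$ be the smallest $|\omega^0_{ij}|$ over the off-diagonal pairs in $A^0$, with $\gamma_{\min}=\infty$ if there are none. Let $d$ be one plus the maximal degree of $A^0\cup B$.

Choose an orthonormal basis $H_1,\dots,H_{|B|}$ of the orthogonal complement of $\mathcal V_{A^0}$ in $\mathcal V_{A^0\cup B}$, for the inner product $\operatorname{tr}(\Sigma^0H\Sigma^0H')$. The standardized efficient score $T$ has coordinates
$$T_i=\sqrt{n/2}\,\operatorname{tr}\{H_i(S-\Sigma^0)\}.\tag{6}$$
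It has mean zero and identity covariance. We write $|T|$ for its Euclidean norm.

**Assumption 1** (Degree of separation). $\min(\gamma_{\min},\lambda_{\max})\ge30\,\lambda_{\max}\sqrt{\ell/n}$.

For $\ell=\log p$, this is, up to a constant, condition (4) of [25] with at least the factor $\kappa_0\sqrt{|A^0|+|B|}$ removed.

**Assumption 2** (Dimension restriction). $d_*/n\to0$, where either

(I) $d_*=p$ and $\kappa_0$ is arbitrary, or

(II) $d_*=d+\log p$ and $\kappa_0$ is bounded.

Assumption 1 already bounds the degrees of $A^0$ by $K=o(n)$. Under it, (II) only asks that $\kappa_0=O(1)$, $\log p=o(n)$ and $\max_j|B_j|=o(n)$.

**Theorem 1** (Asymptotic sampling distribution). *Let Assumption 2 hold. Let $\widehat A$ be given by (5) under Assumption 1, or be any other estimate with $\mathbb P(\widehat A=A^0)\to1$. Let $W_n$ be one of the following:*

*(a) $G_n(B)$, with no further condition;*

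*(b) $\Lambda^c_n(B)$, provided that $|B|(|B|+d_*)/n\to0$;*

*(c) $\Lambda_n(B)$, provided that $(|A^0|+|B|)^2/n\to0$.*

*Then under $H_0$ we have $W_n=|T|^2+o_p(|B|^{1/2})$, and the following limits hold.*

*(i) Wilks phenomenon: if $|B|$ is fixed, then $W_n\xrightarrow{d}\chi^2_{|B|}$.*

*(ii) Generalized Wilks phenomenon: if $|B|\to\infty$, then $(2|B|)^{-1/2}(W_n-|B|)\xrightarrow{d}N(0,1)$.*

Parts (a) and (b) are the main results, and (c) connects them with [25]. The dimension restriction of [25] implies Assumption 2(I) and the conditions in (b) and (c). Under the hypotheses of their Theorem 1, their Lemma 6 states that their two constrained estimates equal the maximum likelihood estimates on $A^0$ and $A^0\cup B$ with probability tending to one. Their theorem is therefore part (c) with $\widehat A=A^0$, and all three statistics are asymptotically equivalent in their range.

Outside that range, part (a) covers, for example, a well-conditioned chain with entries of constant size on $p=\exp(n^{0.9})$ nodes, with $n^{0.9}$ hypothesized edges at every node. For fixed $|B|$, part (b) needs nothing beyond part (a). Some separation is to be expected in this range, since without it root-$n$ estimation of an entry is in general impossible for degrees much larger than $\sqrt n/\log p$ [17].

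Part (a) follows from two finite-sample results. The first is a best subset argument in the style of [21, 18].

**Proposition 1** (Selection consistency). *If Assumption 1 holds and $\max_j|B_j|\le n/10$, then (5) satisfies $\mathbb P(\widehat A\ne A^0)\le6e^{-\ell}$, whether or not $H_0$ is true.*

**Proposition 2** (Mean square approximation). *Let $A=A^0$ and let $H_0$ hold. There are $c,C>0$ such that $d_*\le cn$ implies*
$$\mathbb E\,G_n(B)=|B|,\qquad\mathbb E\big(G_n(B)-|T|^2\big)^2\le C|B|\,\frac{d_*}{n}.$$
*The constants are absolute for $d_*=p$. For $d_*=d+\log p$, they depend only on an upper bound for $\kappa_0$.*

### 2.2 Two counter examples

The first example shows that the ratio (1) has to be modified in order to reach Assumption 2. The second shows that the order $o(n)$ is sharp for $G_n(B)$, even when $A^0$ is known.

**Lemma 1** (Counter examples). *(a) Let $p/\sqrt n\to\infty$, $p\log p=o(n)$ and $\ell=\log p$. There is a sequence of null models with $|B|=1$ and bounded $\kappa_0$ that satisfies Assumptions 1–2, and for which $\Lambda_n(B)\to\infty$ in probability.*

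*(b) Let $p/n\to\rho\in(0,1)$. There is a sequence of null models with bounded $\kappa_0$ for which, with $A=A^0$,*
$$(2|B|)^{-1/2}\big(G_n(B)-|B|\big)\xrightarrow{d}N\big(0,(1-\rho)^{-1}\big).$$

## 3 Power analysis

Now allow $\Omega^0_B\ne0$, and define
$$\lambda_n=\frac n2\min_{V\in\mathcal V_{A^0}}\big\|(\Sigma^0)^{1/2}(\Omega^0-V)(\Sigma^0)^{1/2}\big\|_F^2 .$$
By the Schur complement formula, $\lambda_n$ is $n$ times the quadratic form of $\Omega^0_B$ in the efficient information of the model with $A^0$ known. This is the noncentrality in Theorem 3 of [25], evaluated at the true parameter.

**Theorem 2** (Local power). *Let Assumption 2 hold and let $\widehat A$ be as in Theorem 1. Suppose that $\lambda_n=O(|B|^{1/2})$ and $\lambda_n(\lambda_n+d_*)/n\to0$.*

*(i) If $|B|$ is fixed and $\lambda_n\to\lambda$, then $G_n(B)\xrightarrow{d}\chi^2_{|B|}(\lambda)$.*

*(ii) If $|B|\to\infty$, then $(2|B|)^{-1/2}(G_n(B)-|B|-\lambda_n)\xrightarrow{d}N(0,1)$.*

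Thus the local power function found in [25] is retained. For fixed $|B|$, this holds in the whole range of Assumption 2. For growing $|B|$, Theorem 2 needs an extra condition that Theorem 1(a) does not.

## 4 Computation

If $A\cup B$ is decomposable, $\widetilde\Omega^{(1)}$ has a closed form in terms of cliques and separators [22]. If $A$ is decomposable, $\widetilde\Sigma^{(0)}$ is the maximum likelihood estimate, because successive regressions along a perfect ordering show that this estimate is unbiased. For instance, the test of complete independence has $G_n(B)=\frac12(n-p-1)(\operatorname{tr}R^{-1}-p)$, where $R$ is the sample correlation matrix.

For other graphs, the conditional expectations require numerical integration. When $n>p$, the null law of $S$ given $S_A$ has a log-concave density proportional to $(\det S)^{(n-p-1)/2}$. In any dimension, the residual rotations of [13] preserve the conditional law. We do not prove a mixing bound for them. Our results concern exact conditional expectations and the exact minimizer of (5), just as those of [25] concern exact constrained maximizers.

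## 5 Appendix

In this section $|\cdot|$ also denotes the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for the operator norm, $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$ and $k=|B|$. The true parameters are written $\Omega$ and $\Sigma$.

We use a slightly more general setting. A graph has closed neighborhoods $N_j$ of size at most $d$. Let $\mathcal M$ be the space of matrices, symmetric or not, whose $j$th column is supported on $N_j$ for every $j$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal M$. The null and full models are linear spaces $\mathcal V_0\subset\mathcal V_1\subset\mathcal M$ of symmetric matrices, and $\mathcal V_0$ contains a positive definite matrix. We assume $\Omega\in\mathcal V_1$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Let $\mathcal F_i$ be generated by $\{\langle H,S\rangle:H\in\mathcal V_i\}$, for $i=0,1$.

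Case (II) takes this form after rescaling. In case (I), replace $X$ by $X\Omega^{1/2}$ and $\mathcal V_i$ by $\Sigma^{1/2}\mathcal V_i\Sigma^{1/2}$, and use the complete graph, so that $\kappa=1$ and $d=p$. This leaves $T$ and the three statistics unchanged; for $G_n(B)$ the reason is uniqueness of the unbiased estimates.

Constants $C$ depend only on $\kappa$. Fix an integer $q\ge32$, which equals $32$ except in the proof of Theorem 1(b). We assume
$$q\epsilon^2\le c_0,\qquad\text{where }\epsilon^2=(d+\log p+q)/n,\tag{7}$$
and $c_0=c_0(\kappa)$ is sufficiently small. A dot denotes the derivative in a direction $\dot X$. We use four known facts.

- **(F1)** The Maurey–Pisier inequality [15, Theorem 2.2]. Let $F$ be locally Lipschitz and integrable, and let $\dot X$ be an independent copy of $X$. For any seminorm $\mathsf N$ and $s\ge1$, $\|\mathsf N(F-\mathbb EF)\|_s\le\frac\pi2\|\mathsf N(\dot F)\|_s$.
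- **(F2)** If $Z\sim N(0,V)$, then $\mathbb P(|Z|>\sqrt{\operatorname{tr}V}+x\|V\|^{1/2})\le e^{-x^2/2}$. Also, the moments of a seminorm of $Z$ increase with $V$ in the semidefinite order.
- **(F3)** If $g$ is standard Gaussian in $\mathcal M$, then $\mathbb E\|g\|\le C\sqrt{d+\log p}$ [2, Theorem 3.1]. By concentration, $(\mathbb E\|g\|^q)^{1/q}\le C\epsilon\sqrt n$.
- **(F4)** For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [5, Theorem II.13].

Let $\Pi_j$ project onto the span of $\{e_i,\Sigma e_i:i\in N_j\}$, which has dimension at most $2d$. Define
$$\xi=\max_j\xi_j,\qquad\xi_j=1+\|(S_{N_j,N_j})^{-1}\|+n^{-1}\|X\Pi_j\|^2+n^{-1}\|X\Omega\Pi_j\|^2 .$$
Arguing column by column gives
$$|XV|\le\sqrt{n\xi}\,|V|\qquad\text{for }V\in\mathcal M.\tag{8}$$
For an arbitrary matrix $V$ we have $n\dot SV=X^\top\dot XV+\dot X^\top XV$. Bounding the projection of the first term by columns, and that of the second by rows, gives
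$$n|\mathcal P(\dot SV)|\le\Big(\sqrt{n\xi}\,\|V\|+\max_j\|XV\Pi_j\|\Big)|\dot X|.\tag{9}$$

**Lemma 2** (Local Gram matrices). *There is $C_0=C_0(\kappa)$ with $\mathbb E\,\xi^{10q}\,\mathbb I(\xi>C_0)\le e^{-n/100}$. In particular, $\|\xi\|_{10q}\le C$.*

**Proof of Lemma 2:** By (F4) with $x=\sqrt n/4$, $\mathbb P(\xi_j>C_0)\le6e^{-n/32}$. Bound each of the three random terms of $\xi_j$ by the corresponding trace. Each trace is a sum of at most $2d$ bounded multiples of $\chi^2_n/n$ or of $n/\chi^2_{n-|N_j|+1}$. Hence $\|\xi_j\|_{20q}\le Cd$. By the Cauchy–Schwarz inequality, the expectation in the lemma is at most $p(Cd)^{10q}\sqrt6\,e^{-n/64}$. By (7), this is at most $e^{-n/100}$. ∎

The functions differentiated below are smooth on $\{\xi<\infty\}$. For fixed $n$ and $p$, they and their first derivatives are bounded by $\xi^3$ times a polynomial in $|X|$. To apply (F1) or to integrate by parts, multiply them by $\chi(\min_js_{\min}(X_{N_j})/\delta)$. Here $s_{\min}$ is the least singular value, and $\chi$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. The gradient of this factor is $O(\xi^{1/2})$ uniformly in $\delta$, and it tends to zero almost surely as $\delta\to0$. Lemma 2 and dominated convergence then remove the factor.

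**Lemma 3** (The nodewise inverse). *Let $D=\Phi-\Omega$ and $w=w_1+w_2$, where $w_1=\|D\|$ and $w_2=n^{-1/2}\max_j\|XD\Pi_j\|$. Then*
$$|\dot\Phi|\le L|\dot X|\ \text{ with }L=Cn^{-1/2}\xi^{3/2}(1+w),\qquad\text{and}\qquad\|w\|_q\le C\epsilon .$$

**Proof of Lemma 3:** Differentiating $\mathcal P(S\Phi)=I$ gives $S_{N_j,N_j}\dot\Phi_{N_j,j}=-(\dot S\Phi)_{N_j,j}$. Hence $|\dot\Phi|\le\xi|\mathcal P(\dot S\Phi)|$. The first claim follows from (9), since $\|\Phi\|\le\kappa+w$ and $\|X\Phi\Pi_j\|\le\sqrt{n\xi}+\sqrt n\,w$.

Let $\dot X$ be an independent copy of $X$. Given $X$, the matrix $\dot\Phi$ is a centered Gaussian element of $\mathcal M$ with covariance at most $\kappa L^2I$. By (F2), it may be replaced in moment bounds by $\sqrt\kappa Lg$. Also $\mathbb E\Phi=\Omega(I-\Upsilon)^{-1}$, so $\|\mathbb ED\|\le C\epsilon^2$. Now (F1) and (F3) yield
$$\|w_1\|_q\le C\epsilon\,\|\xi^{3/2}(1+w)\|_q .$$

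The matrix $XD$ is odd in $X$, so it has mean zero. Its derivative is $\dot XD+X\dot\Phi$. Given $X$, (F4) and a union bound show that $\max_j\|\dot XD\Pi_j\|$ has $L^q$ norm at most $C\sqrt n\,w_1$.

For a unit vector $v$, the vector $Xgv$ has conditional covariance $\sum_jv_j^2X_{N_j}X_{N_j}^\top$. This matrix has norm at most $n\xi$ and trace at most $n\xi d$. Take $1/2$-nets of the unit spheres in the ranges of the $\Pi_j$, with at most $p5^{2d}$ points in all. By (F2) and a union bound, $\max_j\|Xg\Pi_j\|$ has conditional $L^q$ norm at most $Cn\epsilon\sqrt\xi$. Thus (F1) gives $\|w_2\|_q\le C\|w_1\|_q+C\epsilon\|\xi^2(1+w)\|_q$, and therefore
$$\|w\|_q\le C\epsilon\,\|\xi^2(1+w)\|_q .\tag{10}$$

Finally, $|D|\le C\sqrt p\,\xi$ and (8) give $w\le C\sqrt p\,\xi^{3/2}$. Hence $\|w\|_q<\infty$. By Lemma 2 and (7), the event $\{\xi>C_0\}$ contributes at most $C\sqrt p\,e^{-n/(100q)}\le C$ to the last norm in (10). It follows that $\|w\|_q\le C\epsilon(1+\|w\|_q)$. Since $C\epsilon\le1/2$ for small $c_0$, the second claim follows. ∎

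For $a\in\mathbb R^k$, put $H_a=\sum_ia_iH_i$ and $Q_a=\Sigma H_a\Sigma$. Then $|H_a|+|Q_a|\le C|a|$, $\langle Q_a,H_b\rangle=a^\top b$, and $\langle Q_a,V\rangle=0$ for $V\in\mathcal V_0$. Define random vectors $y$ and $r$ by
$$a^\top y=-\sqrt{\tfrac n2}\,\langle Q_a,\check\Omega-\Omega\rangle,\qquad a^\top r=\sqrt{\tfrac n2}\,\big\{\langle(S-\Sigma)H_a\Sigma,D\rangle+\langle Q_a,\Phi\Upsilon\rangle\big\}.\tag{11}$$
A bar denotes conditional expectation given $\mathcal F_1$. For $t\in\mathbb R^k$, let $\mathbb P_t$ and $\mathbb E_t$ refer to the precision matrix $\Omega_t=\Omega-\sqrt{2/n}\,H_t$, when it is positive definite. The functions $T$, $y$ and $r$ of the data are held fixed when the law changes.

**Lemma 4** (Consequences of unbiasedness).

*(a) $\bar y=T+\bar r$, and $\mathbb E_t(y\mid\mathcal F_0)=\mathbb E_t(T+r\mid\mathcal F_0)=t$.*

*(b) $\mathbb Er=0$ and $\mathbb E\,r^\top T=0$.*

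*(c) $\mathbb E(\bar y\bar y^\top\mid\mathcal F_0)\preceq\zeta I$ for an $\mathcal F_0$-measurable $\zeta$ with $\|\zeta\|_2\le C$.*

**Proof of Lemma 4:** (a) For $i\in N_j$ we have $(S\Phi-I)_{ij}=0$. For $i\notin N_j$ we have $(S\Phi)_{ij}=x_i^\top\hat u_j/|\hat u_j|^2$, where $x_i$ is column $i$ of $X$ and $\hat u_j$ is the residual of $x_j$ on the columns in $N_j\setminus\{j\}$. Under any law in the full model, $\hat u_j$ is centered Gaussian given the columns other than $x_j$. Hence $S\Phi-I$ has mean zero throughout that model, and
$$\Theta=\check\Omega-\Omega(S\Phi-I)=\Omega-\Omega(S-\Sigma)\Phi-\Phi\Upsilon$$
is unbiased throughout it. Substituting $\Phi=\Omega+D$ in the middle term shows that
$$-\sqrt{n/2}\,\langle Q_a,\Theta-\Omega\rangle=a^\top(T+r).$$
So $y$ and $T+r$ have the same mean in the full model, and completeness gives $\bar y=T+\bar r$. Both have mean $t$ at every positive definite point of $\Omega_t+\mathcal V_0$. Since $\mathcal F_0$ is complete and sufficient for that family, the second claim follows.

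(b) Taking $t=0$ gives $\mathbb Er=0$. The score of $t\mapsto\mathbb P_t$ at zero is $T$, so differentiating $\mathbb E_ty=t$ gives $\mathbb E\,yT^\top=I$. As $T$ is $\mathcal F_1$-measurable, $\mathbb E\,r^\top T=\mathbb E\,y^\top T-\mathbb E|T|^2=0$.

(c) We use an identity of Stein–Haff type [7] along the level sets of the nuisance statistic. Fix $a$ and write $Q=Q_a$. Let $U=XV$, where $V\in\mathcal M$ has columns $V_{N_j,j}=(S_{N_j,N_j})^{-1}Q_{N_j,j}$. Then $|U|^2\le n\xi|Q|^2$ and $\mathcal P(SV)=\mathcal PQ$. Consequently
$$\partial_U\langle H,S\rangle=2\langle H,Q\rangle\qquad\text{for }H\in\mathcal V_1,\tag{12}$$
and this vanishes for $H\in\mathcal V_0$.

To compute the divergence of $U$, let $Y$ be an $n\times m$ matrix with rows $Y_\alpha$, let $W=Y^\top Y$, and let $v$ be a fixed vector. Then
$$\frac{\partial(YW^{-1}v)_\alpha}{\partial Y_{\alpha j}}=(1-Y_\alpha^\top W^{-1}Y_\alpha)(W^{-1}v)_j-(Y_\alpha^\top W^{-1}e_j)(Y_\alpha^\top W^{-1}v).$$
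The sum over $\alpha$ is $(n-m-1)(W^{-1}v)_j$. Applying this to each column of $U$ gives $\operatorname{div}U=n\langle Q,\check\Omega\rangle$. If $f$ is the density of $X$, then (12) gives $\partial_U\log f=-n\langle Q,\Omega\rangle$. Thus $\operatorname{div}(fU)=-\sqrt{2n}\,(a^\top y)f$.

Let $\varphi$ be a smooth compactly supported function of the statistic generating $\mathcal F_0$. By (12), $\partial_U\varphi=0$. Integration by parts gives
$$\sqrt{2n}\,\mathbb E\,\varphi\,(a^\top y)^2=\mathbb E\,\varphi\,\partial_U(a^\top y).$$
By Lemma 3, $|\partial_U(a^\top y)|\le\sqrt{n/2}\,|Q|\,L\,|U|\le C\sqrt n\,\xi^2(1+w)|a|^2$. Hence $\mathbb E(yy^\top\mid\mathcal F_0)\preceq\zeta I$ with $\zeta=C\,\mathbb E\{\xi^2(1+w)\mid\mathcal F_0\}$. Jensen's inequality transfers this bound to $\bar y$, and Lemmas 2–3 give $\|\zeta\|_2\le C$. ∎

**Lemma 5** (The remainder). *Let $\Psi a=\mathcal P\{(S-\Sigma)H_a\Sigma\}$ and $M=\sum_iH_i\Sigma H_i$. For fixed $a$ and $2\le s\le q/4$,*
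$$|M|^2\le Ckd,\qquad\|\Psi a\|_q\le C\epsilon|a|,\qquad\|\Psi T\|_4\le C\epsilon\sqrt k,\tag{13}$$
$$\|a^\top r\|_s\le C\epsilon\sqrt s\,|a|,\qquad\|r\|_4+\|r^\top T\|_2\le C\epsilon\sqrt k.\tag{14}$$

**Proof of Lemma 5:** Since $|H_a|\le C|a|$, we have $\sum_i\langle H_i,V\rangle^2\le C|V|^2$ for every $V$. For a vector $v$, it follows that
$$v^\top Mv\le\kappa\sum_{l,i}\langle H_i,\mathcal P(e_lv^\top)\rangle^2\le C\sum_l|\mathcal P(e_lv^\top)|^2\le Cd|v|^2 .$$
As $M\succeq0$ and $\operatorname{tr}M\le Ck$, the first bound in (13) holds.

Let $V=H_a\Sigma$, so that $|V|\le C|a|$ and, by (8), $|XV|\le C\sqrt{n\xi}\,|a|$. Let $\dot X$ be an independent copy of $X$. Given $X$, the Gaussian matrix $\mathcal P(\dot SV)$ has covariance at most $C\xi|a|^2n^{-1}I$, by (9). Computing by columns, its expected squared norm is at most
$$Cn^{-2}\sum_j\big(|X_{N_j}|^2|Ve_j|^2+d\,|XVe_j|^2\big)\le C\xi d|a|^2/n .$$
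By (F2), its conditional $L^q$ norm is at most $C\epsilon\sqrt\xi\,|a|$. Since $\mathbb E\Psi a=0$, (F1) gives the second bound.

Each $T_i$ is a standardized Gaussian quadratic form, so $\|T\|_8\le C\sqrt k$. Moreover $a^\top\dot T=\sqrt{2/n}\,\langle XH_a,\dot X\rangle$, so $|\dot T|\le C\sqrt\xi\,|\dot X|$. The derivative of $\Psi T$ is $\mathcal P(\dot SH_T\Sigma)+\Psi\dot T$. Given $X$, its $L^4$ norm is therefore at most
$$C\sqrt\xi\,\Big\{\epsilon|T|+\Big(\sum_{i\le k}|\Psi e_i|^2\Big)^{1/2}\Big\}.$$
The $L^4$ norm of this expression is at most $C\epsilon\sqrt k$. Since $\mathbb E\,T_i(S-\Sigma)=\sqrt{2/n}\,\Sigma H_i\Sigma$, we also have $\mathbb E\Psi T=\sqrt{2/n}\,\mathcal P(\Sigma M\Sigma)$, whose norm is at most $C\epsilon\sqrt k$. Now (F1) completes the proof of (13).

For (14), differentiate (11) with $a$ fixed:
$$\sqrt{2/n}\;a^\top\dot r=n^{-1}\langle\dot X,XD\Sigma H_a\rangle+n^{-1}\langle XH_a\Sigma,\dot XD\rangle+\langle\Psi a,\dot\Phi\rangle+\langle Q_a,\dot\Phi\Upsilon\rangle .$$
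The $j$th column of $\Sigma H_a$ lies in the range of $\Pi_j$, so $|XD\Sigma H_a|\le C\sqrt n\,w|a|$. For the other terms use (8), Lemma 3 and $\|\Upsilon\|\le\epsilon^2$. We obtain, simultaneously for all $a$,
$$|\nabla(a^\top r)|\le C\xi^{3/2}\big\{(w+\epsilon)|a|+(1+w)|\Psi a|\big\}.\tag{15}$$
By Hölder's inequality, the right side has $L^{q/4}$ norm at most $C\epsilon|a|$. Since $\mathbb Er=0$, (F1) gives the first bound in (14). Summing over coordinates gives $\|r\|_4\le C\epsilon\sqrt k$.

Finally, $|\nabla(r^\top T)|$ is at most the right side of (15) at $a=T$, plus $C\sqrt\xi\,|r|$. By (13) and Hölder's inequality, this has $L^2$ norm at most $C\epsilon\sqrt k$. As $\mathbb E\,r^\top T=0$, (F1) gives the last bound. ∎

**Lemma 6** (Distribution of the squared score). *For real $x$,*
$$\big|\mathbb Ee^{\mathrm ix|T|^2}-(1-2\mathrm ix)^{-k/2}\big|\le C\epsilon\,(\sqrt k\,|x|+kx^2).$$

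**Proof of Lemma 6:** We follow the integration by parts method of [14]. The vector field $XH_i\Sigma/\sqrt{2n}$ gives
$$\mathbb E\,T_ih(T)=\sum_j\mathbb E\,\Gamma_{ij}\partial_jh(T),\qquad\Gamma_{ij}=\langle H_j,SH_i\Sigma\rangle .$$
Here $\operatorname{tr}\Gamma-k=\langle M,S-\Sigma\rangle$ and $T^\top(\Gamma-I)T=\langle H_T,\Psi T\rangle$. By (13), their $L^1$ norms are at most $C\epsilon\sqrt k$ and $C\epsilon k$.

Take $h(T)=T_ie^{\mathrm ix|T|^2}$ and sum over $i$. The function $\phi(x)=\mathbb Ee^{\mathrm ix|T|^2}$ then satisfies
$$|(1-2\mathrm ix)\phi'(x)-\mathrm ik\phi(x)|\le C\epsilon(\sqrt k+k|x|).$$
The expression inside the modulus, multiplied by $(1-2\mathrm ix)^{k/2-1}$, is the derivative of $(1-2\mathrm ix)^{k/2}\phi(x)$. Integrate from $0$ to $x$, using that $|1-2\mathrm ix|$ is at least one and increases with $|x|$. ∎

**Proof of Proposition 1:** Fix $j$, and let $J^0$ be its set of neighbors in $A^0$. Since $|J^0|\gamma_{\min}^2\le\lambda_{\max}^2$ when $J^0\neq\emptyset$, we have $|J^0|\le K$. For a feasible $J\ne J^0$, put $a=|J\setminus J^0|$, $b=|J^0\setminus J|$ and $m=a+b\le2K$.

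Write $\sqrt{\omega_{jj}}\,x_j=\mu+u$, where $\mu$ is the conditional mean given the other columns, and $u\sim N(0,I_n)$ is independent of them. Put $R(J)=\omega_{jj}\mathrm{RSS}_j(J\cup B_j)$ and $R_*=R(J\cup J^0)$. Let $\Pi$ be the difference of the projections onto the columns in $J\cup J^0\cup B_j$ and in $J\cup B_j$. Then
$$R_*\sim\chi^2_{\nu_1},\qquad R(J^0)-R_*\sim\chi^2_a,\qquad R(J)-R_*\ge\tfrac12|\Pi\mu|^2-|\Pi u|^2,$$
where $|\Pi u|^2\sim\chi^2_b$, $|\Pi\mu|^2\sim v\chi^2_{\nu_2}$ and $\nu_1,\nu_2\in[0.89n,n]$. Here $v$ is the population residual variance of a coordinate of $\mu$ given the variables in $J\cup B_j$. Thus
$$v\ge\lambda_{\min}(\Sigma)\sum_{i\in J^0\setminus J}\omega_{ij}^2/\omega_{jj}\ge900\,b\ell/n .$$

By [10, Lemma 1], each of the events $\chi^2_\nu>\nu+2\sqrt{\nu x}+2x$ and $\chi^2_\nu<\nu-2\sqrt{\nu x}$ has probability at most $e^{-x}$. Take $x=3m\ell\le n/150$. Except with probability $5e^{-3m\ell}$,
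$$n/2\le R_*\le2n,\qquad R(J^0)-R_*\le11m\ell,\qquad R(J)-R_*\ge(225b\ell-11m\ell)_+ .$$
The last lower bound is at most $n/4$. Use $\log(1+x)\le x$, together with $\log(1+x)\ge x/2$ on $[0,1]$. The criterion (5) at $J$ then exceeds its value at $J^0$ by at least
$$\tfrac14(225b\ell-11m\ell)-22m\ell+25(a-b)\ell\ge m\ell/4>0 .$$
At most $p^m$ sets $J$ have a given $m$. The total failure probability is therefore at most $5p\sum_{m\ge1}p^me^{-3m\ell}\le6e^{-\ell}$. ∎

**Proof of Proposition 2:** We first derive an identity that holds with or without $H_0$. Define $\theta$ and an $\mathcal F_0$-measurable vector $z$ by
$$a^\top\theta=-\sqrt{n/2}\,\langle Q_a,\Omega\rangle,\qquad a^\top(z-\theta)=\sqrt{n/2}\,\langle H_a,\widetilde\Sigma^{(0)}-\Sigma\rangle .$$
By completeness, $\widetilde\Omega^{(1)}\in\mathcal V_1$. By (11), it equals $-\sqrt{2/n}\,H_{\theta+\bar y}$ plus an element of $\mathcal V_0$. The matrix $\widetilde\Sigma^{(0)}-S$ is orthogonal to $\mathcal V_0$. Hence (4) and Lemma 4(a) give
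$$G_n(B)=(\theta+\bar y)^\top(T+\theta-z)=|T+\theta|^2+\bar r^\top(T+\theta)-(\theta+\bar y)^\top z.\tag{16}$$

Under $H_0$ we have $\theta=0$ and $z=\mathbb E(T\mid\mathcal F_0)=-\mathbb E(r\mid\mathcal F_0)$. The last two terms of (16) then have mean zero by Lemma 4, so $\mathbb EG_n(B)=k$. By Lemma 4(c) and (14),
$$\|\bar r^\top T\|_2\le\|r^\top T\|_2\le C\epsilon\sqrt k,\qquad\mathbb E(\bar y^\top z)^2\le\mathbb E\,\zeta|z|^2\le\|\zeta\|_2\|r\|_4^2\le C\epsilon^2k .$$
With $q=32$ we have $\epsilon^2\le Cd_*/n$, and (7) holds if $c$ is small. ∎

**Proof of Theorem 1:** By Proposition 1 or by hypothesis, we may take $A=A^0$. Apply Lemma 6 at fixed $x$ when $k$ is fixed, and at $x/\sqrt{2k}$ when $k\to\infty$. It shows that $|T|^2$ has the limits in (i) and (ii). It remains to prove $W_n=|T|^2+o_p(\sqrt k)$. In case (a), this follows from Proposition 2.

*Case (b).* Take $q=32k$, so that $q\epsilon^2\to0$. Let $\psi(t)=\log\mathbb E(e^{t^\top T}\mid\mathcal F_0)$. This is finite and smooth, because $S$ is bounded given $\mathcal F_0$. Adding an element of $\mathcal V_0$ to $\Delta$ does not change the objective in (2), so
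$$\Lambda_n^c(B)=2\sup_t\{t^\top T-\psi(t)\}.$$

Fix $R\ge1$. For large $n$, $\Omega_t\succ0$ on the ball $|t|\le R\sqrt k$. By Lemma 4(a) and continuity in $t$, almost surely $\nabla\psi(t)=t-\mathbb E_t(r\mid\mathcal F_0)$ throughout this ball. Apply Hölder's inequality with exponent $2k$, and interpolate the dual norm of $e^{t^\top T-\psi(t)}$ between its conditional $L^1$ and $L^2$ norms. This gives
$$|\nabla\psi(t)-t|\le\big\{\mathbb E(|r|^{2k}\mid\mathcal F_0)\big\}^{1/(2k)}\exp\Big\{\frac{\psi(2t)-2\psi(t)}{2k}\Big\}.\tag{17}$$

The unit sphere of $\mathbb R^k$ has a $1/2$-net of at most $5^k$ points. Hence (14) with $s=2k$ gives $\|r\|_{2k}\le C\epsilon\sqrt k\to0$, and the first factor in (17) is $o_p(1)$.

The Wishart moment generating function gives $\mathbb Ee^{t^\top T}\le e^{|t|^2}$ for $|t|\le\sqrt n/4$. Using the same net, $\mathbb Ee^{2R\sqrt k|T|}\le5^ke^{16R^2k}$. By the Jensen and Markov inequalities,
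$$\sup_{|t|\le2R\sqrt k}|\psi(t)|\le\log\mathbb E\big(e^{2R\sqrt k|T|}\mid\mathcal F_0\big)=O_p(k).$$
So the second factor in (17) is $O_p(1)$, uniformly on $|t|\le R\sqrt k$.

On that ball we therefore have, uniformly, $|\nabla\psi(t)-t|=o_p(1)$ and $\psi(t)=|t|^2/2+o_p(\sqrt k)$. If $|T|\le R\sqrt k/2$, then apart from an event of vanishing probability the concave function $t^\top T-\psi(t)$ decreases radially on the boundary. Its supremum is then attained in the ball and equals $|T|^2/2+o_p(\sqrt k)$. Since $\mathbb P(|T|>R\sqrt k/2)\le4/R^2$ and $R$ is arbitrary, the claim follows.

*Case (c).* Use coordinates in which $\Omega=I$, and put $N=|A^0|+k$. Let $Z_i$ be the projection of $\sqrt{n/2}\,(S-I)$ onto $\mathcal V_i$. Then $|Z_i|=O_p(\sqrt N)$ and $|Z_1-Z_0|=|T|$. For $h\in\mathcal V_i$ with $|h|\le\sqrt n/4$, the series for $\log\det$ gives
$$L_n\big(I-\sqrt{2/n}\,h\big)-L_n(I)=\langle Z_i,h\rangle-\tfrac12|h|^2-\varrho(h),\qquad\varrho(0)=0,\quad|\nabla\varrho(h)|\le C|h|^2/\sqrt n .$$
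With probability tending to one, this is negative on the sphere $|h|=4|Z_i|$. By concavity, its maximizer $h_i$ lies inside that sphere. The first-order condition gives $|h_i-Z_i|=O_p(N/\sqrt n)=o_p(1)$. Hence
$$\Lambda_n(B)=|T|^2-2\{\varrho(h_1)-\varrho(h_0)\}+o_p(1).$$
By the mean value theorem, $|\varrho(h_1)-\varrho(h_0)|=O_p(N/\sqrt n)\{|T|+o_p(1)\}=o_p(\sqrt k)$. ∎

**Proof of Theorem 2:** Again take $A=A^0$, and use (16). We have $|\theta|^2=\lambda_n$ and $\Omega_{-\theta}\in\mathcal V_0$. With $\eta=|\theta|/\sqrt n$, the hypotheses give $(\eta+\epsilon)(1+|\theta|)\to0$. Let $t$ lie on the segment from $0$ to $-\theta$. Then $\Sigma_t=\Omega_t^{-1}$ satisfies $|\Sigma_t-\Sigma|\le C\eta$, so Lemmas 4–5 also apply with $\Omega_t$ as the true parameter.

Write $H_a=V+H'$, where $V\in\mathcal V_0$ and $H'$ is orthogonal to $\mathcal V_0$ for the inner product defined by $\Sigma_t$. Then
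$$\operatorname{tr}(\Sigma_tV\Sigma_tV)=\operatorname{tr}(\Sigma_tV\Sigma_tH_a)-\operatorname{tr}(\Sigma V\Sigma H_a)\le C\eta|V||a|,$$
so $|V|\le C\eta|a|$. The part of $a^\top T$ coming from $V$ thus has standard deviation at most $C\eta|a|$. By Lemma 4(a) and (14) at $\Omega_t$, the conditional mean of the part coming from $H'$ has standard deviation at most $C\epsilon|a|$. Therefore
$$\operatorname{Var}_t\mathbb E_t(a^\top T\mid\mathcal F_0)\le C(\eta+\epsilon)^2|a|^2.\tag{18}$$

For $F\in\mathcal F_0$, the derivative of $s\mapsto\mathbb P_{-s\theta}(F)$ is minus the covariance of $\mathbb I(F)$ and $\theta^\top T$. By (18), it is at most $C(\eta+\epsilon)|\theta|$ in absolute value. So the restrictions of $\mathbb P$ and $\mathbb P_{-\theta}$ to $\mathcal F_0$ have total variation distance tending to zero.

The law $\mathbb P_{-\theta}$ belongs to the null model, so $z=\theta+\mathbb E_{-\theta}(T\mid\mathcal F_0)$. Expanding $\Omega_{-\theta}^{-1}$ to first order gives $|\mathbb E_{-\theta}z|\le C\eta|\theta|\to0$. Together with (18), this shows that $|z|$ and $\theta^\top z$ are $o_p(\sqrt k)$ under $\mathbb P_{-\theta}$, and hence under $\mathbb P$.

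Lemma 4(c) now gives $\bar y^\top z=o_p(\sqrt k)$, and (14) gives $\bar r^\top(T+\theta)=o_p(\sqrt k)$. Thus $G_n(B)=|T+\theta|^2+o_p(\sqrt k)$. For fixed $k$, $T\xrightarrow{d}N(0,I)$ by Lyapunov's theorem, because its iid summands have bounded fourth moments. This proves (i). For $k\to\infty$, we have $\theta^\top T=O_p(k^{1/4})$, and Lemma 6 proves (ii). ∎

**Proof of Lemma 1:** (a) Let the variables $X_1,X_2$ have unit variances and correlation $1/2$. For $l\ge3$, let $X_l=b(X_1+X_2)+u_l$, with independent standard normal errors and $b^2=2/\{3(p-2)\}$. Then $\omega^0_{12}=-2/3+(p-2)b^2=0$; take $B=\{(1,2)\}$. The matrix of regression coefficients has squared norm $4/3$, so the eigenvalues of $\Omega^0$ are bounded away from zero and infinity. As $\gamma_{\min}=b$, Assumptions 1–2 hold for large $n$. By Proposition 1, we may take $A=A^0$.

Put $J=\{1,2\}$. In the full model, the other variables are conditionally independent given $X_J$. The maximum likelihood estimate therefore has
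$$\widehat\Omega_{J,J}=S_{J,J}^{-1}+\sum_{l\ge3}\hat\beta_l\hat\beta_l^\top/\hat\sigma_l^2 .$$
Given the first two columns, the variables $\hat\beta_l\sim N(b\mathbf 1,S_{J,J}^{-1}/n)$ and $n\hat\sigma_l^2\sim\chi^2_{n-2}$ are all independent. The sum has conditional mean $\frac n{n-4}\big(\frac23\mathbf 1\mathbf 1^\top+\frac{p-2}nS_{J,J}^{-1}\big)$, and its entries have conditional variance $O_p(1/n)$. Hence $\hat\omega_{12}=-2p/(3n)+O_p(n^{-1/2})$, while $\hat\omega_{11}$ and $\hat\omega_{22}$ tend to $2$ in probability.

By the likelihood equations, $\Lambda_n(B)$ is $2n$ times the Kullback–Leibler distance from the fitted law to the null model. Every null law makes $X_1$ and $X_2$ independent given the rest. So this distance is at least the fitted conditional mutual information $-\frac12\log(1-\hat\rho^2)$, where $\hat\rho^2=\hat\omega_{12}^2/(\hat\omega_{11}\hat\omega_{22})$. Thus $\Lambda_n(B)\ge n\hat\rho^2=\{1+o_p(1)\}p^2/(9n)\to\infty$.

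(b) Let $B=\{(1,j):j\ge2\}$, and let $\Omega^0$ be block diagonal with blocks $1$ and $I_{p-1}+p^{-1}\mathbf 1\mathbf 1^\top$. The full model is saturated, so $\widetilde\Omega^{(1)}=(n-p-1)S^{-1}/n$. By sign symmetry, $\widetilde\Sigma^{(0)}$ is the block diagonal part of $S$. If $\hat R$ is the multiple correlation of the first column with the others, then (4) becomes
$$G_n(B)=(n-p-1)\frac{\hat R^2}{1-\hat R^2}\sim(n-k-2)\frac{\chi^2_k}{\chi^2_{n-k}},\qquad k=p-1,$$
with independent chi-square variables. The delta method gives the stated limit. ∎
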